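# Amplify-Forward Achieves the Capacity of Fading Finite-Field Multi-Way Relay Channels with Low Symmetric Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the common-rate capacity of a class of finite-field multi-way relay channels with fast fading. The relay receives $L-1$ random linear combinations of the symbols of $L$ users. The coefficients are known only at the receivers, and the users do not adapt to their received signals. Suppose that the fading is non-degenerate, that the noise is symmetric and sufficiently low, and that the downlinks are equally noisy and at most a fixed factor noisier than the uplink. Then the capacity is achieved by a relay that simply repeats what it receives, and it lies strictly below the cut-set bound. For two users, we also obtain the capacity for low asymmetric noise with comparable error probabilities, where compress-forward is optimal. The converse covers all codebooks and all relay functions.

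## 1 Introduction

We find the exact common-rate capacity of a family of multi-way relay channels (MWRCs) in which the relay cannot usefully remove any noise. In an MWRC, $L$ users exchange their messages through a relay. Ong, Johnson, and Kellett [1] showed that *functional-decode-forward* attains the cut-set bound of the binary MWRC: the relay decodes sums of linear codewords, so the uplink noise never reaches the users. They then extended this result to all finite fields with fixed channel gains, and suggested that the relay should decode functions in general MWRCs too [2].

We show that this advice fails once the gains vary and the transmitters do not know them. Consider two users and the uplink $Y_0=g_1X_1+g_2X_2+E_0$ over $\mathbb F_q$, with nonzero gains. Let both downlinks have noise distributed as $E_1$. With fixed gains, the capacity is the cut-set bound [2],
$$\log q-\max\{H(E_0),H(E_1)\}.$$
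Now let the gains be i.i.d. over time and known only at the receivers, with any distribution for which $g_1/g_2$ is not constant. Assume that the users do not use feedback. We prove that, for sufficiently low symmetric noise with the downlink error probability at most a fixed multiple of the uplink one, the capacity is exactly
$$\log q-H(E_0+E_1).$$
This is the rate of *amplify-forward*, in which the relay repeats its input. With equally noisy links, fading asymptotically doubles the rate lost to noise. We prove the corresponding result for any $L$ when the relay receives $L-1$ combinations, such as faded versions of the pairwise sums used in [1].

In the exact results of [1, 2], and in that for deterministic uplinks [3], no uplink noise is forwarded. Amplify-forward and compress-forward have been analyzed for the MWRC as achievable strategies [4]. We know of no earlier MWRC for which the capacity has been determined and the uplink noise and the downlink noise both reduce it.

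That fading obstructs structured codes has been observed before. Zamir [5] proved such obstructions for distributed source coding and for the dirty multiple-access channel, and [6] discusses the difficulty for compute-forward. Finite-field fading with transmitter knowledge was studied in [7]. Compress-forward is known to be optimal for certain relays that are *assumed* not to know the codebooks [8, 9], and for a relay that observes only noise [10]. Here the relay knows the codebooks, and we must rule out every way of exploiting them.

The converse has two parts. First, fading converts any redundancy in the superposed signal into redundancy that is visible in a random subset of the symbols of the users' codewords. Second, a relay that compresses almost optimally cannot hide redundancy of this kind from the users, so it costs them rate. At low noise the cost exceeds the benefit. Both are linear in the redundancy, which is why the result is exact.

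Section 2 gives the model, and Sec. 3 proves the upper bound. Section 4 shows that the bound is achievable and states the capacity. Section 5 concludes.

## 2 Channel Model

Let $L\ge2$, let $q\geq 3$ be a prime power, and put $\mathcal S=\mathbb F_q^{L-1}$ and $N=|\mathcal S|$. The fading MWRC is defined as follows.

- User $i\in\{1,\dots,L\}$ sends $X_i\in\mathbb F_q$, and $X=(X_1,\dots,X_L)^{\mathsf T}$. The relay, node 0, sends $X_0\in\mathcal S$.
- The uplink is
$$Y_0=S+E_0,\qquad S=GX.$$
Here $G$ is a random $(L-1)\times L$ matrix over $\mathbb F_q$, any $L-1$ columns of which are linearly independent.
- The downlinks are $Y_i=X_0+E_i$ for $i=1,\dots,L$.
- $G,E_0,\dots,E_L$ are mutually independent, i.i.d. over time, and independent of the messages.

Bold letters denote sequences of length $n$, and logarithms are natural. The messages $W_i$ are independent and uniform, with rates $R_i$. As in [1], the channel is *restricted*: $\boldsymbol X_i$ is a function of $W_i$ alone. The relay's symbol $X_0[t]$ is a function of its past outputs and of $\boldsymbol G$. User $i$ decodes all other messages from $(\boldsymbol Y_i,W_i,\boldsymbol G)$. Rates are achievable if the average error probability can be made arbitrarily small. The common-rate capacity $C$ is the supremum of the achievable $R=R_1=\dots=R_L$.

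**Fading.** The kernel of $G$ is a line. The fading is *non-degenerate* if the possible kernels span $\mathbb F_q^L$. We then fix $L$ values of $G$ with linearly independent kernels, and let $\alpha>0$ be the least of their probabilities.

For $L=2$, this says that the ratio of the two gains is not constant. For general $L$, an example is
$$S=(X_l+g_lX_{l+1})_{l=1}^{L-1},$$
with independent, nonzero, non-constant gains $g_l$. Indeed, changing $g_l$ alone rescales the last $L-l$ entries of the kernel vector, and the vectors so obtained span $\mathbb F_q^L$.

**Noise.** The noise is *$(\epsilon,K)$-low* if no $E_i$ is identically zero and, for all $a\neq0$ and $i\ge1$,
$$\epsilon\le\Pr\{E_0=a\}\le K\epsilon,\qquad \Pr\{E_i=a\}\le K\epsilon .$$
A noise variable is *symmetric* if all its nonzero values are equally likely. Define
$$F(h)=\min\{H(E_0+Q):\ Q\in\mathcal S\text{ independent of }E_0,\ H(Q)=h\}. \tag{1}$$
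This is the function studied by Witsenhausen and Wyner [11, 12]; see [13] for its role in the information bottleneck.

## 3 An Upper Bound to the Capacity

**Theorem 1.** *For all $q,L,\alpha$, and $K\geq1$, there is an $\epsilon_0>0$ with the following property. If the fading is non-degenerate with parameter $\alpha$ and the noise is $(\epsilon,K)$-low with $0<\epsilon\le\epsilon_0$, then all achievable rates satisfy*
$$(L-1)\sum_{i=1}^LR_i\le\sum_{i=1}^L\big[\log N-F(H(E_i))\big]. \tag{2}$$
*If $E_0$ and $E_i$ are symmetric, then $F(H(E_i))=H(E_0+E_i)$.*

### 3.1 Notation

Put $\ell=\log(1/\epsilon)$ and $p=1-\alpha/2$. The positive constants $c$, which may change from line to line, and those implied by $O(\cdot)$ and $\lesssim$, depend only on $q,L,\alpha,K$. We take $\epsilon$ sufficiently small throughout. The uniform law is $\mathsf u$, and $\|\cdot\|$ is the $\ell_1$ norm.

For $A$ with alphabet $\mathcal A$, define the *deficit* $\Delta(A|B)=\log|\mathcal A|-H(A|B)$. Let $\mathcal E$ be an independent random set containing each time index independently with probability $p$, and let $A[{\sim}t]$ denote all symbols other than the $t$-th. Define
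$$\Delta_p(\boldsymbol A|B)=\mathbb E_{\mathcal E}\,\Delta(A[\mathcal E]\,|\,B),\qquad J(\boldsymbol A|B)=\sum_{t=1}^n\Delta(A[t]\,|\,A[{\sim}t],B).$$
Thus $J$ measures how well each symbol can be predicted from all the others.

Let $\psi(z,b)=z\log(z/b)-z+b$, so that $D(\omega\|\omega')=\sum_a\psi(\omega(a),\omega'(a))$. Taylor's formula gives
$$\frac{\psi(z,b)}{(z-b)^2}=\int_0^1\frac{(1-v)\,dv}{b+v(z-b)}\in\Big[\frac1{2\max(z,b)},\frac1b\Big], \tag{3}$$
and this ratio is decreasing in $z$.

### 3.2 The Effect of Fading

**Lemma 1.** *For every code,*
$$J(\boldsymbol S|\boldsymbol G)\le\frac{2}{\alpha(L-1)}\sum_{i=1}^L\Delta_p(\boldsymbol S|W_i,\boldsymbol G).$$

*Proof.* Let $X\in\mathbb F_q^L$ have any law and be independent of $G$. For every value $g$ of $G$ we have $\Delta(gX)\le\Delta(X)$. In the basis given by the $L$ chosen kernels, the $L$ corresponding matrices each delete one coordinate. By Han's inequality [14, Sec. 17.6], their deficits sum to at most $(L-1)\Delta(X)$. Hence
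$$\Delta(GX|G)\le(1-\alpha)\Delta(X). \tag{4}$$

Let the channel $\mathcal K_1$ output $(G,GX)$ and, with probability $1/2$, also $X$. Let $\mathcal K_2$ output $X$ with probability $p$ and an erasure otherwise. By (4), for every input law $\omega$,
$$D(\omega\mathcal K_1\|\mathsf u\mathcal K_1)\le pD(\omega\|\mathsf u)=D(\omega\mathcal K_2\|\mathsf u\mathcal K_2).$$
We tensorize this by the standard argument for comparing channels (cf. [15, 16]). Pass $\boldsymbol X$ through $\mathcal K_2$, and switch to $\mathcal K_1$ one time index at a time. At each stage, consider the divergence of the output from the product law produced by uniform inputs. By the chain rule, a switch at time $t$ changes only the conditional divergence of the $t$-th output given all the others. This does not increase, by the last display applied to the conditional law of $X[t]$. Therefore
$$\Delta(\boldsymbol S|\boldsymbol G)+\mathbb E_{\mathcal B}\big[|\mathcal B|\log q-H(X[\mathcal B]\,|\,\boldsymbol S,\boldsymbol G)\big]\le\Delta_p(\boldsymbol X),$$
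where $\mathcal B$ is the set of times at which $\mathcal K_1$ reveals $X$. Put $d_t=\log q-H(X[t]\,|\,\boldsymbol S,\boldsymbol G)$. Subadditivity of entropy gives $\sum_td_t\le2\Delta_p(\boldsymbol X)$.

Next,
$$\Delta(X[t]\,|\,S[{\sim}t],\boldsymbol G)=\Delta(S[t]\,|\,S[{\sim}t],\boldsymbol G)+d_t.$$
As $G[t]$ is independent of $(X[t],S[{\sim}t],G[{\sim}t])$, inequality (4) applies conditionally and yields $\alpha\,\Delta(S[t]\,|\,S[{\sim}t],\boldsymbol G)\le d_t$. So $J(\boldsymbol S|\boldsymbol G)\le(2/\alpha)\Delta_p(\boldsymbol X)$.

Finally, given $(W_i,\boldsymbol G)$, each $S[t]$ is a bijective image of the other users' symbols. These users are independent, so $\Delta_p(\boldsymbol S|W_i,\boldsymbol G)=\sum_{j\ne i}\Delta_p(\boldsymbol X_j)$. Summing over $i$ gives $(L-1)\Delta_p(\boldsymbol X)$. ∎

### 3.3 The Optimal Test Channel and Its Stability

Let $e$ be the law of $E_0$. For a law $\lambda$ on $\mathcal S$, put
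$$(T\lambda)(s)=\sum_y\lambda(y)e(y-s).$$
Then $F(h)=\min\{H(T\lambda):H(\lambda)=h\}$, and every entry of $T\lambda$ is at least $\epsilon$.

Call $\lambda_0$ *critical* if $0<\lambda_0(a)\lesssim\epsilon$ for all $a\ne0$ and, for some $\beta$, it is a stationary point of $H(T\lambda)-\beta H(\lambda)$ on the simplex.

A critical law exists for every entropy $0<h\lesssim\epsilon\ell$. To see this, take a minimizer and shift its largest entry to $0$. Its remaining mass $\sigma$ satisfies $\sigma\le h$ and $\sigma\log(1/\sigma)\le h$, so $\sigma\lesssim\epsilon$. Suppose that some entry is zero. Move a small mass $z$ into it from $0$. Restore the entropy by moving a mass of order $z\log(1/z)$ to $0$ from another positive entry. As $z\to0$, the first move changes $H(T\lambda)$ by order $z$ at most, and the second lowers it by order $z\log(1/z)$. This contradicts minimality. So the minimizer is interior, and a Lagrange multiplier $\beta$ exists.

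Fix a critical $\lambda_0$ and its multiplier $\beta$. Let $\lambda_k$ be the shift of $\lambda_0$ by $k$, and let $\mu_k=T\lambda_k$.

**Lemma 2.** *We have $0<\beta\le1-c/\ell$ and $\beta\log(1/\lambda_0(a))\lesssim\ell$ for all $a$. If $\lambda$ has a largest entry at $k$, then*
$$\begin{aligned}H(T\lambda)-\beta H(\lambda)-\big[H(\mu_0)-\beta H(\lambda_0)\big]&=\beta D(\lambda\|\lambda_k)-D(T\lambda\|\mu_k)\\&\ge c\ell^{-2}D(T\lambda\|\mu_k).\end{aligned} \tag{5}$$
*In particular, $F(H(\lambda_0))=H(\mu_0)$.*

*Proof.* For $a\ne0$, write $\delta_a=\lambda_0(a)$ and $m_a=\mu_0(a)$. Then $\delta_a+\epsilon/2\le m_a\lesssim\epsilon$. Hence
$$x_a:=\log(m_a/\delta_a)\ge c,\qquad \ell_a:=\log(1/m_a)=\ell+O(1).$$
Stationarity reads
$$\beta\log\frac{\lambda_0(0)}{\delta_a}=\sum_s\big(e(-s)-e(a-s)\big)\log\mu_0(s)=\ell_a+O(\epsilon\ell). \tag{6}$$
So $\beta=(1+O(\epsilon))/(1+x_a/\ell_a)$, which gives the first two claims.

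The two sides of the equality in (5) differ by an affine function of $\lambda$. Its value and gradient vanish at $\lambda_k$, so it is zero. For the inequality, we may assume $k=0$. Let $\sigma=1-\lambda(0)$ and $z_0=\epsilon^{2/3}$.

*Case 1: $\sigma\ge z_0$.* We have $H(T\lambda)\ge H(\lambda)\ge\sigma$ and $H(\mu_0)\lesssim\epsilon\ell$. So the left side of (5) is at least $(1-\beta)\sigma-O(\epsilon\ell)\ge c\sigma/\ell$. Also, $D(T\lambda\|\mu_0)\lesssim\sigma\ell$. This proves (5).

*Case 2: $\sigma<z_0$.* Put
$$A_a(z)=\psi(z,\delta_a),\qquad B_a(z)=\psi(z+m_a-\delta_a,m_a),$$
and $b=\log(z_0/m_a)-1=\ell/3+O(1)$. Then $A_a(z_0)\ge z_0(b+x_a)$ and $B_a(z_0)=(1+O(\epsilon^{1/3}))z_0b$. Since $b\le\ell_a/2$,
$$\frac{\beta A_a(z_0)}{B_a(z_0)}\ge\big(1-O(\epsilon^{1/3})\big)\frac{1+2x_a/\ell_a}{1+x_a/\ell_a}\ge1+\frac c\ell .$$
The function $\beta A_a-(1+c/\ell)B_a$ is therefore nonnegative at $z_0$. It vanishes with its derivative at $\delta_a$. Its second derivative changes sign at most once, from positive to negative, because $B_a''/A_a''=z/(z+m_a-\delta_a)$ is increasing. So it is nonnegative on $[0,z_0]$. With $B_*=\sum_{a\ne0}B_a(\lambda(a))$, we obtain
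$$\beta D(\lambda\|\lambda_0)\ge(1+c/\ell)B_*.$$

Let $\tilde\mu=\mu_0+\lambda-\lambda_0$, whose entries are at least $\epsilon/2$. By (3),
$$\|\lambda-\lambda_0\|^2\lesssim z_0B_*,\qquad D(\tilde\mu\|\mu_0)\le B_*+O(\|\lambda-\lambda_0\|^2).$$
Moreover, $\|T\lambda-\tilde\mu\|\lesssim\epsilon\|\lambda-\lambda_0\|$. Every $\omega$ on the segment between $T\lambda$ and $\tilde\mu$ has $|\log(\omega/\mu_0)|\lesssim\|\lambda-\lambda_0\|/\epsilon$ entrywise. The mean value theorem now gives $D(T\lambda\|\mu_0)\le(1+O(z_0))B_*$, and (5) follows. ∎

We next allow a non-uniform input. Define
$$\Psi^*=(1-\beta)\log N-H(\mu_0)+\beta H(\lambda_0),\qquad \Pi_{k,s}(y)=\frac{\lambda_k(y)e(y-s)}{\mu_k(s)} .$$
Thus $\Pi_{k,s}$ is the law of $Y$ given $S=s$ and output $k$ of the optimal test channel.

**Lemma 3.** *Let $S\in\mathcal S$ have any law $\nu$, let $Y=S+E_0$, and let $S\to Y\to U$ be a Markov chain with $U$ finite. There is a label $k=k(U)\in\mathcal S$ such that*
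$$\Psi:=(1-\beta)\Delta(S|U)-\beta I(Y;U|S)\le\Psi^*-c\ell^{-2}r+O(\epsilon\ell^9)\Delta(S),$$
*where*
$$r=\mathbb E\big[\|P_{S|U}-\mu_k\|^2+\|P_{Y|S,U}-\Pi_{k,S}\|^2\big].$$

*Proof.* Let $\tau=\|\nu-\mathsf u\|$. By Pinsker's inequality, $\tau^2\le2\Delta(S)$.

*Case 1: $\tau>\ell^{-4}$.* Let $k$ be a most likely value of $S$ given $U$. Since $\mu_k(k)$ and $\Pi_{k,k}(k)$ are $1-O(\epsilon)$,
$$r\lesssim\Pr\{S\ne k\}+\Pr\{Y\ne S\}+\epsilon\lesssim H(S|U)+\epsilon.$$
Also, $\Psi\le\Psi^*-(1-\beta)H(S|U)+O(\epsilon\ell)$. The claim follows because $\epsilon\ell\le\epsilon\ell^9\tau^2$.

*Case 2: $\tau\le\ell^{-4}$.* Let $\bar{\mathbb E}$ denote expectation when $S$ is uniform and the two channels are unchanged. Under this law, let $\lambda^U$ and $\mu^U=T\lambda^U$ be the posteriors of $Y$ and $S$. Let $k$ be the position of a largest entry of $\lambda^U$. Put
$$B=\bar{\mathbb E}D(\mu^U\|\mu_k),\qquad\Lambda=\beta\,\bar{\mathbb E}D(\lambda^U\|\lambda_k)-B,\qquad\varrho=\bar{\mathbb E}\|\lambda^U-\lambda_k\|.$$
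Lemma 2 gives $B\lesssim\ell^2\Lambda$. Since $T=I+O(\epsilon)$, we have $\|\lambda^U-\lambda_k\|\lesssim\sum_{s\neq k}|\mu^U(s)-\mu_k(s)|$. Applying (3) to these entries gives $\varrho\lesssim B+\sqrt{\epsilon B}$.

Whatever $\nu$ is,
$$P_{Y|S=s,U}(y)=\lambda^U(y)e(y-s)/\mu^U(s). \tag{7}$$
Consequently,
$$\Psi=\sum_s\nu(s)w(s)+(1-\beta)\,\mathbb E D(P_{S|U}\|\mu^U), \tag{8}$$
where
$$w(s)=(1-\beta)\log N+\bar{\mathbb E}\big[\log\mu^U(s)-\beta\log\lambda^U(Y)\,\big|\,S=s\big].$$
By (5), the uniform average of $w$ is $\Psi^*-\Lambda$. To bound its variation, write
$$\begin{aligned}w(s)={}&\Big\{(1-\beta)\log N+\bar{\mathbb E}\big[\log\mu_k(s)-\beta\log\lambda_k(Y)\,\big|\,S=s\big]\Big\}\\&+N\,\bar{\mathbb E}\Big[\mu^U(s)\log\frac{\mu^U(s)}{\mu_k(s)}\Big]-\beta N\sum_ye(y-s)\,\bar{\mathbb E}\Big[\lambda^U(y)\log\frac{\lambda^U(y)}{\lambda_k(y)}\Big].\end{aligned}$$
The last two terms are $O(\Lambda+B+\varrho)$, because $z\log(z/b)=\psi(z,b)+z-b$.

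For the first term, let $\pi$ be the law of the label when $S$ is uniform. The joint law of the label and $Y$ is then $\pi(k)\lambda_k(y)+O(\varrho)$. As $Y$ is uniform and the matrix $(\lambda_k(y))$ is $I+O(\epsilon)$, we get $\|\pi-\mathsf u\|\lesssim\varrho$. If the joint law were exactly $\lambda_k(y)/N$, the braces would equal $\Psi^*$ for every $s$, by shift invariance. The integrand is $O(\ell)$ by Lemma 2. Therefore
$$|w(s)-\Psi^*|\lesssim\Lambda+B+\ell\varrho\lesssim\ell^3\Lambda+\ell^2\sqrt{\epsilon\Lambda}. \tag{9}$$

Next, $P_{S|U}(s)$ is proportional to $\mu^U(s)\nu(s)$. The ratio $P_{S|U}(s)/\mu^U(s)$ is thus $1+O(\tau)$ for $s\ne k$, and $1+O(\tau(1-\mu^U(k)))$ for $s=k$. Bounding divergence by $\chi^2$-divergence, and using $\mathbb E\le N\bar{\mathbb E}$ for nonnegative variables,
$$\mathbb ED(P_{S|U}\|\mu^U)\lesssim\tau^2\,\bar{\mathbb E}[1-\mu^U(k)]\lesssim\tau^2(\epsilon+B). \tag{10}$$
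Substitute (9) and (10) into (8). Using $\tau\le\ell^{-4}$ and the arithmetic–geometric mean inequality,
$$\Psi\le\Psi^*-\Lambda/2+O(\epsilon\ell^4\tau^2).$$

It remains to show that $r\lesssim B+\epsilon\tau^2$. For the first term of $r$, this follows from (10) and Pinsker's inequality. For the second, take $y\ne s$. Since $e(y-s)\le K\epsilon$ and $\mu^U(s),\mu_k(s)\ge\epsilon$, (7) gives
$$|P_{Y|S=s,U}(y)-\Pi_{k,s}(y)|\lesssim|\lambda^U(y)-\lambda_k(y)|+\frac{|\mu^U(s)-\mu_k(s)|}{\max\{\mu^U(s),\mu_k(s)\}}.$$
Square this, multiply by $\mu^U(s)$, and sum over $s$ and $y\neq s$. By (3), the result is $O(D(\mu^U\|\mu_k))$. The entry $y=s$ is determined by the others. Taking expectations finishes the proof. ∎

### 3.4 A Bound for One Receiver

In this subsection, subscripts such as $t$, ${<}t$, and ${\sim}t$ refer to time.

**Lemma 4.** *Let $\boldsymbol S\in\mathcal S^n$ have any law, let $\boldsymbol Y=\boldsymbol S+\boldsymbol E_0$, and let $V\to\boldsymbol S\to\boldsymbol Y\to M$ be a Markov chain of finite random variables. Then*
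$$I(\boldsymbol S;M|V)-\beta I(\boldsymbol Y;M|V)\le n\Psi^*-c\ell^{-2}\Delta_p(\boldsymbol S|V)+O(\epsilon\ell^9)J(\boldsymbol S). \tag{11}$$

*Proof.* The left side equals $(1-\beta)I(\boldsymbol S;M|V)-\beta I(\boldsymbol Y;M|\boldsymbol S)$.

*Step 1: Single letters.* Let $U_t=(M,S_{\sim t},Y_{>t})$. Given $(S_{\sim t},Y_{>t})$, the symbol $S_t$ has law $P_{S_t|S_{\sim t}}$, and $S_t\to Y_t\to M$ is a Markov chain whose first link is the noise channel. Apply Lemma 3 conditionally, average, and sum over $t$. We obtain labels $k_t(U_t)$, with averaged errors $r_t$, such that
$$(1-\beta)\sum_t\Delta(S_t|U_t)-\beta I(\boldsymbol Y;M|\boldsymbol S)\le n\Psi^*-c\ell^{-2}\sum_tr_t+O(\epsilon\ell^9)J(\boldsymbol S). \tag{12}$$

*Step 2: Resampling.* We construct $\boldsymbol S'$ by one sweep of a Gibbs sampler. For $t=1,\dots,n$, put
$$\hat U_t=(M,S'_{<t},S_{>t},Y_{>t}),$$
and draw $S'_t$ from $P_{S_t|U_t}(\cdot|\hat U_t)$ with fresh randomness. By induction, $(M,S'_{\le t},S_{>t},Y_{>t})$ has the law of $(M,\boldsymbol S,Y_{>t})$. In particular, $(\hat U_t,S_t,Y_t)$ has the law of $(U_t,S_t,Y_t)$, and $(M,\boldsymbol S')$ has the law of $(M,\boldsymbol S)$. Also, $V\to\boldsymbol S\to(\boldsymbol Y,M,\boldsymbol S')$ is a Markov chain.

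It follows that
$$I(\boldsymbol S;M|V)=I(\boldsymbol S';M)-I(V;M),\qquad I(V;M)\ge I(V;\boldsymbol S')-I(\boldsymbol S;\boldsymbol S'|M).$$
Put $\Xi=I(\boldsymbol Y;\boldsymbol S'|M,\boldsymbol S)$. Since $H(\boldsymbol S'|M,\boldsymbol S,\boldsymbol Y)=\sum_tH(S_t|U_t)$, we get
$$I(\boldsymbol S;M|V)\le H(\boldsymbol S'|V)-H(\boldsymbol S'|M,\boldsymbol S)=\sum_t\Delta(S_t|U_t)-\Delta(\boldsymbol S'|V)-\Xi. \tag{13}$$
By (12), (13), and $1-\beta\ge c/\ell$, it suffices to prove
$$\Delta_p(\boldsymbol S|V)\le\Delta(\boldsymbol S'|V)+O\Big(\Xi+\sum_tr_t\Big). \tag{14}$$

*Step 3: The sweep acts almost memorylessly.* Form $\boldsymbol O$ from $\boldsymbol S'$ by independently replacing each symbol with a uniform one with probability $\gamma$. The constant $\gamma>0$ is chosen in Step 4. Let $\Theta$ be the channel $\Theta_0(s'|s)=\sum_k\mu_k(s)\mu_k(s')$ followed by this replacement. Define
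$$\Gamma_t=\mathbb E\,D\Big(P_{O_{\le t},Y_{>t}|\boldsymbol S}\,\Big\|\,\prod_{j\le t}\Theta(\cdot|S_j)\prod_{j>t}e(\cdot-S_j)\Big).$$
Then $\Gamma_0=0$. We claim that
$$\Gamma_n\lesssim\Xi+\sum_tr_t. \tag{15}$$
With $Z_t=(\boldsymbol S,O_{<t},Y_{>t})$, the chain rule gives
$$\Gamma_t-\Gamma_{t-1}=\mathbb E\big[D(P_{O_t|Z_t}\|\Theta(\cdot|S_t))-D(P_{Y_t|Z_t}\|e(\cdot-S_t))\big]. \tag{16}$$

Let $\mathcal H_t=(M,\boldsymbol S,S'_{<t},Y_{>t})$ and $\xi_t=H(Y_t|\hat U_t,S_t)-H(Y_t|\mathcal H_t)$. Then
$$\sum_t\xi_t\le H(\boldsymbol Y|M,\boldsymbol S)-H(\boldsymbol Y|M,\boldsymbol S,\boldsymbol S')=\Xi.$$
By Pinsker's inequality, $\mathbb E\|P_{Y_t|\mathcal H_t}-P_{Y_t|\hat U_t,S_t}\|^2\le2\xi_t$.

Fix a value of $Z_t$, write $s=S_t$, and let $f$ be the conditional law of $k_t(\hat U_t)$. Note that $Z_t$ is obtained from $\mathcal H_t$ using independent randomness. Averaging over $\mathcal H_t$ therefore gives
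$$P_{S'_t|Z_t}=\sum_kf(k)\mu_k+\zeta_1,\qquad P_{Y_t|Z_t}=\sum_kf(k)\Pi_{k,s}+\zeta_2,$$
where $\mathbb E[\|\zeta_1\|^2+\|\zeta_2\|^2]\lesssim r_t+\xi_t$ by Jensen's inequality. If $f$ were $f^*(k)=\mu_k(s)$, the two sums would be $\Theta_0(\cdot|s)$ and $e(\cdot-s)$.

For $k\ne s$ we have $\Pi_{k,s}(k)\ge c$. For every $k$ and every $y\notin\{k,s\}$ we have $\Pi_{k,s}(y)\lesssim\epsilon$. Since $v=f-f^*$ sums to zero, it follows that
$$\Big\|\sum_kv(k)\Pi_{k,s}\Big\|\ge\sum_{y\ne s}\big(c|v(y)|-O(\epsilon)\|v\|\big)\ge c\|v\|.$$
So $\|v\|\lesssim\theta+\|\zeta_2\|$, where $\theta=\|P_{Y_t|Z_t}-e(\cdot-s)\|$.

All entries of $\Theta$ are at least $\gamma/N$. Hence the first divergence in (16) is $O(\theta^2+\|\zeta_1\|^2+\|\zeta_2\|^2)$. For $z\le1$ and $b\le K\epsilon$, the monotonicity in (3) gives
$$\psi(z,b)\ge(\log(1/b)-1)(z-b)^2\geq c\ell(z-b)^2.$$
Hence the second divergence is at least $c\ell\theta^2$. For small $\epsilon$ it absorbs the $O(\theta^2)$ term. Thus $\Gamma_t-\Gamma_{t-1}\lesssim r_t+\xi_t$, which proves (15).

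*Step 4: The deficit survives the sweep.* Let $p'=(1+p)/2$. There is a constant $\kappa$, depending only on $N$ and $p$, such that all laws $\omega,\omega'$ on $\mathcal S$ satisfy
$$p'D(\omega\|\mathsf u)\le D(\omega'\|\mathsf u)+\kappa\|\omega-\omega'\|^2.$$
Otherwise, take a convergent sequence of counterexamples with $\kappa\to\infty$. The two limits coincide, and they equal $\mathsf u$ because $p'<1$. Near $\mathsf u$ we have $D(\omega\|\mathsf u)\sim\frac N2\|\omega-\mathsf u\|_2^2$. So $\|\omega-\omega'\|=o(\|\omega-\mathsf u\|)$, and the ratio of the two divergences tends to 1, a contradiction.

The channel $\Theta_0$ preserves $\mathsf u$ and equals $I+O(\epsilon)$. Hence $\|\omega\Theta-\omega\|\le(\gamma+O(\epsilon))\|\omega-\mathsf u\|$. Choose $\gamma$ small in terms of $\kappa$ and $p'-p$. The triangle and Pinsker inequalities then give
$$pD(\omega\|\mathsf u)\le D(\omega'\|\mathsf u)+4\kappa D(\omega'\|\omega\Theta). \tag{17}$$

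Define
$$\Phi_t=\mathbb E_{\mathcal E}\,\Delta\big(O_{\le t},S_{\mathcal E\cap(t,n]}\,\big|\,V\big).$$
Then $\Phi_0=\Delta_p(\boldsymbol S|V)$ and $\Phi_n\le\Delta(\boldsymbol S'|V)$. Let $\omega_t$ and $\omega'_t$ be the laws of $S_t$ and $O_t$ given $(V,O_{<t},\mathcal E\cap(t,n],S_{\mathcal E\cap(t,n]})$. By the chain rule and (17),
$$\Phi_{t-1}-\Phi_t=\mathbb E\big[pD(\omega_t\|\mathsf u)-D(\omega'_t\|\mathsf u)\big]\le4\kappa\,\mathbb ED(\omega_t'\|\omega_t\Theta).$$
Given $(\boldsymbol S,O_{<t})$, the symbol $O_t$ is independent of $(V,\mathcal E)$. By joint convexity of divergence,
$$\sum_t\mathbb ED(\omega_t'\|\omega_t\Theta)\le\sum_t\mathbb ED\big(P_{O_t|\boldsymbol S,O_{<t}}\|\Theta(\cdot|S_t)\big)=\Gamma_n.$$
Thus $\Phi_0\le\Phi_n+4\kappa\Gamma_n$. With (15), this proves (14). ∎

### 3.5 Completing the Converse

*Proof of Theorem 1.* Fix $i$ and put $h_i=H(E_i)$, so that $0<h_i\lesssim\epsilon\ell$. Take a critical law of entropy $h_i$. By Lemma 2,
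$$\Psi^*+\beta(\log N-h_i)=\log N-F(h_i).$$
The encoders are restricted, so given $\boldsymbol G$ we have the Markov chain $W_i\to\boldsymbol S\to\boldsymbol Y_0\to\boldsymbol Y_i$. Fano's inequality and the downlink give
$$n\sum_{j\ne i}R_j\le I(\boldsymbol S;\boldsymbol Y_i|W_i,\boldsymbol G)+o(n),\qquad I(\boldsymbol Y_0;\boldsymbol Y_i|W_i,\boldsymbol G)\le n(\log N-h_i).$$
Apply Lemma 4 for each value of $\boldsymbol G$, with $V=W_i$ and $M=\boldsymbol Y_i$, and average:
$$n\sum_{j\ne i}R_j\le n[\log N-F(h_i)]-c\ell^{-2}\Delta_p(\boldsymbol S|W_i,\boldsymbol G)+O(\epsilon\ell^9)J(\boldsymbol S|\boldsymbol G)+o(n).$$
Sum over $i$ and use Lemma 1. The two correction terms contribute at most
$$\big(O(\epsilon\ell^9)-c\ell^{-2}\big)\sum_i\Delta_p(\boldsymbol S|W_i,\boldsymbol G).$$
This is nonpositive when $\epsilon\le\epsilon_0$, which proves (2).

If $E_0$ and $E_i$ are symmetric, take $\lambda_0$ to be the law of $E_i$. The stationarity equations (6) then coincide for all $a\ne0$, so $\lambda_0$ is critical. Lemma 2 gives $F(h_i)=H(\mu_0)=H(E_0+E_i)$. ∎

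## 4 Forwarding Without Decoding

We now match the bound with two standard strategies [4, 17]. In both, the users draw independent codebooks with i.i.d. uniform symbols.

### 4.1 Amplify-Forward

The relay sends $X_0[t+1]=Y_0[t]$. After a delay of one channel use, user $i$ observes $GX+E_0+E_i$.

Suppose that $E_0$ and $E_i$ are symmetric. User $i$ subtracts its own contribution and inverts the remaining $L-1$ columns of $G$. It obtains $(X_j)_{j\ne i}+Z$. Invertible linear maps preserve symmetric laws, so $Z$ has the law of $E_0+E_i$.

This is a multiple-access channel, on which the rates are achievable if
$$\sum_{j\in\mathcal J}R_j<|\mathcal J|\log q-H(Z_{\mathcal J}|Z_{\mathcal J^c})$$
for every nonempty set $\mathcal J$ of the other users. The coordinates of $Z$ are exchangeable, so the chain rule gives
$$H(Z_{\mathcal J}|Z_{\mathcal J^c})\le\frac{|\mathcal J|}{L-1}H(Z).$$
Hence user $i$ decodes reliably if
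$$R_j<\frac{\log N-H(E_0+E_i)}{L-1}\quad\text{for all }j\ne i. \tag{18}$$
A union bound shows that the same codebooks serve all users.

### 4.2 Compress-Forward

Let $L=2$ and $H(E_1)=H(E_2)=h<\log q$. Choose $Q$ with $H(Q)>h$. The relay quantizes each received block using the test channel $U=Y_0+Q$. The quantization rate $\log q-H(Q)$ is below the capacity $\log q-h$ of each downlink. The uniform input is optimal for both downlinks, so one channel code delivers the index to both users in the next block.

User $i$ then decodes user $j$ at any rate below
$$I(X_j;U|X_i,G)=\log q-H(E_0+Q).$$
Take $Q$ to be a minimizer in (1), mixed with an arbitrarily small amount of the uniform law. This achieves every common rate
$$R<\log q-F(h). \tag{19}$$

### 4.3 Achievable Rates and the Capacity

**Theorem 2.** *Consider the restricted fading MWRC of Sec. 2, with non-degenerate fading and $(\epsilon,K)$-low noise, where $0<\epsilon\le\epsilon_0(q,L,\alpha,K)$.*

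*(a) If all noises are symmetric and $E_1,\dots,E_L$ have the same law, then*
$$C=\frac{\log N-H(E_0+E_1)}{L-1},$$
*and amplify-forward achieves it.*

*(b) If $L=2$ and $H(E_1)=H(E_2)=h$, with no symmetry assumed, then*
$$C=\log q-F(h),$$
*and compress-forward achieves it.*

*(c) If $L=2$ and all noises are symmetric, with possibly unequal downlinks, then the sum capacity is*
$$2\log q-H(E_0+E_1)-H(E_0+E_2),$$
*and amplify-forward achieves it.*

*In (a) and (b), $C$ is strictly below the cut-set bound $[\log N-\max_{0\le i\le L}H(E_i)]/(L-1)$.*

*Proof of Theorem 2.* Theorem 1 gives all three converses. Achievability in (a) and (c) follows from (18), and in (b) from (19).

For the last claim, let $Q$ attain (1) with $h=H(E_1)$. Neither $E_0$ nor $Q$ is constant. Each has a value of probability above $1/2$, so neither law is invariant under a nonzero shift. Strict concavity of entropy then gives $H(E_0+Q)>\max\{H(E_0),H(Q)\}$. ∎

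When all links have the same symmetric noise, $H(E_0+E_1)/H(E_0)\to2$ as $\epsilon\to0$. The loss from the noiseless rate is then asymptotically twice that in the cut-set bound. This holds however rare the fading is, provided that the noise is low enough for that fading distribution.

## 5 Conclusion

We have determined the common-rate capacity of restricted finite-field MWRCs with non-degenerate receiver-known fading, low symmetric noise, and equal downlinks that are at most a fixed factor noisier than the uplink. On these channels, no codebook design and no function decoded at the relay improves on plain repetition. For two users, this shows that the optimality of functional-decode-forward in [1, 2] depends on the transmitters knowing the ratio of their gains.

The threshold $\epsilon_0$ given by our proof is small, and we have not optimized it. The proof does not cover high noise, users that adapt to their received signals, or three or more users whose relay receives only one faded sum. The capacity in these cases remains open.
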